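\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Problem}{Problem}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Sgn}{\operatorname{Sgn}}
\newcommand{\clip}{\operatorname{clip}}

\begin{document}

\title{Fixed-time Distributed Optimization Requires Simultaneous Connectivity: Limits for Switching Networks and for Discretization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Continuous-time multi-agent systems can reach the exact minimizer of a sum of private objectives in a fixed time when their communication graph is connected. Asymptotically convergent algorithms need only that the graphs be connected jointly over time. This paper shows that the difference cannot be removed. For an arbitrary piecewise constant schedule of undirected graphs, exact finite-time minimization of smooth strongly convex sums is possible if and only if the graph is connected during some interval, and it is then possible in a fixed time. The impossibility holds for every protocol with finitely many real state variables that is given by continuous resets and upper semicontinuous differential inclusions. It therefore covers sign-based designs, unlimited local computation and links of unlimited capacity. It holds even if all but one of the agents are connected at every instant. We also determine the best achievable rate. On a uniformly jointly connected schedule with no connected graph, the optimal worst-case error after $k$ switches with $m$ state variables is $m^{-\Theta(k)}$. The same lower bound shows that no discretization, explicit or implicit, retains a settling bound that is uniform over the objectives. The proof is a round-elimination argument for real-valued information, based on a Borsuk--Ulam theorem for products of spheres.
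\end{abstract}

\noindent\textbf{Keywords:} Distributed optimization; Fixed-time stability; Jointly connected networks; Consistent discretization; Lower bounds

\section{Introduction}

A network of $N$ agents that fits a model, fuses measurements or allocates a resource typically has to solve
\begin{equation}\label{eq:prob}
\min_{x\in\R^d}\ F(x)=\sum_{i=1}^N f_i(x),
\end{equation}
where the local objective $f_i$ is known to agent $i$ alone. Classical methods approach the minimizer asymptotically. More is possible when the agents are continuous-time dynamical systems. Non-Lipschitz feedback can reach an equilibrium in finite time \cite{bhat}, and even in a \emph{fixed} time, that is, a time bounded independently of the initial state \cite{polyakov}.

These notions have led to many exact algorithms for \eqref{eq:prob}; see, for example, \cite{lin,garg-cdc,wang}. Our starting point is the scheme of Garg and Baranwal \cite{source}. It combines a fixed-time gradient flow with fixed-time estimation of the team gradient, under a bound on how fast the local gradients drift apart. Only $F$ needs to be strongly convex, or to satisfy the Polyak--\L ojasiewicz (PL) inequality. Those authors identify two further requirements for practical use: the network should be allowed to change, and the settling bound should survive discretization. For the first, they allow graphs that are connected at all times. For the second, they analyze Euler's method, following the idea of consistent discretization in \cite{consistent}.

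On both counts, there is a gap between what is known and what one would like. The standard model of an unreliable network asks only for \emph{joint} connectivity, meaning that the union of the graphs over a time window is connected. This suffices for asymptotic convergence in continuous time \cite{li} and for exponential convergence in discrete time \cite{diging}. Finite- and fixed-time \emph{consensus} can also be reached while switching among disconnected graphs \cite{gomez}. It is thus natural to expect that a better design would give exact \emph{optimization} under joint connectivity. Similarly, discretized sign-based flows are observed to stall at a positive error \cite{doost}, and one may hope that a better integrator would restore the settling bound.

Existing lower bounds do not decide these questions. The bounds of \cite{arjevani,scaman,kovalev,yarmoshik} restrict the iterates to spans of gradients or related vectors. Those of \cite{tsitsiklis,assadi} count bits, whereas one real state variable holds arbitrarily many. Bounds for real-valued messages \cite{abelson,luo,blanc} use differentiable or algebraic structure, which finite-time flows lack. This distinction matters, because merely continuous encodings can be very powerful. Examples are Kolmogorov's superposition theorem \cite{kolmogorov} and the recovery of a vector in $\R^n$, to any precision, from about $\log_2 n$ adaptive continuous measurements \cite{krieg}; see also \cite{ullrich}. Finally, if every group of $N-1$ agents meets from time to time, then every cut of the network carries unlimited information, so the usual reduction to two parties is unavailable.

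This paper settles both questions. Its contributions are as follows.
\begin{itemize}
\item We characterize the schedules of undirected graphs over which \eqref{eq:prob} can be solved exactly in finite time. They are those that contain a connected graph (Theorem~\ref{thm:main}). The new part is necessity. Without a connected graph, every protocol fails on a dense set of smooth strongly convex objectives, already for $d=1$. A protocol with unique solutions fails on generic objectives (Theorem~\ref{thm:lower}).
\item We determine what can be achieved instead. With $m$ real state variables, the optimal worst-case error after $k$ switches is $m^{-\Theta(k)}$. Exponential convergence is thus the best possible guarantee, however large the gains.
\item We show that every sampled scheme with $m$ real variables needs $\Omega(\log(R/\epsilon)/\log m)$ iterations to reduce an initial distance $R$ to $\epsilon$, even with exact local solvers (Theorem~\ref{thm:disc}).
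\item We prove these results through a lower bound for continuous computations in which each step may read all but one of the objectives (Lemma~\ref{lem:key}). To our knowledge, no multi-round bound of this kind was known for real-valued information without a smoothness assumption.
\end{itemize}

Several ingredients come from elsewhere. Hiding a minimizer in nested intervals is classical in oracle complexity \cite{nemirovski}. Our hard instances are a continuous version of pointer jumping on a tree, which Viola and Wigderson \cite{viola} analyzed for bit protocols in which each player misses one input. The Borsuk--Ulam theorem is a standard tool for bounding continuous measurements \cite{devore}, and we use its product form \cite{fadell,ramos}.

\medskip
\noindent\textbf{A note on notation}: The Euclidean norm is $\|\cdot\|$, and $\cN_i$ is the current set of neighbors of agent $i$. For $r\in\R$, we write $[r]_+=\max\{r,0\}$, $\clip(r)=\min\{[r]_+,1\}$ and $\sign^\alpha(r)=r|r|^{\alpha-1}$, with $\sign^\alpha(0)=0$. The set $\Sgn(x)$ is $\{x/\|x\|\}$ for $x\ne0$ and the closed unit ball for $x=0$. The unit sphere of $\R^{n+1}$ is $\mathbb S^n$. A set-valued map is called \emph{regular} if it is upper semicontinuous and has nonempty, compact, convex values.

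\section{Problem Formulation and Preliminaries}

\subsection{Problem statement}

Fix $N\ge2$, $d\ge1$ and $0<\mu<L$. Since our main result is negative, we work with well-behaved objectives and a generous class of protocols.

\begin{Assumption}\label{ass:f}
Each $f_i$ belongs to the class $\cS$ of $C^\infty$ functions on $\R^d$ whose Hessians satisfy $\mu I\preceq\nabla^2f_i\preceq LI$ everywhere.
\end{Assumption}

We give $\cS$ the topology of locally uniform convergence of all derivatives, which is completely metrizable. The minimizer $x^*(f)$ of \eqref{eq:prob} is continuous in $f=(f_1,\dots,f_N)\in\cS^N$. For a set $C$ of agents, we write $f_C=(f_i)_{i\in C}$.

\begin{Assumption}\label{ass:g}
There are times $0=t_0<t_1<\cdots$ with $t_k\to\infty$ such that, during the $k$th \emph{epoch} $(t_{k-1},t_k]$, the network is an undirected graph $\cG_k$. This \emph{schedule} is known to the designer. Consecutive graphs may coincide.
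\end{Assumption}

A schedule is \emph{$B$-connected} if the union of any $B$ consecutive graphs is connected.

\begin{Definition}\label{def:protocol}
During epoch $k$, a \emph{protocol} has a state $z(t)\in\R^{m_k}$, where $m_1\le m_2\le\cdots$ are arbitrary finite numbers. Each coordinate, or \emph{register}, is held by one agent. The registers of agent $i$ include its estimate $x_i\in\R^d$. Put $z_0=(x_1(0),\dots,x_N(0))$ and $z_k=z(t_k)$. For each connected component $C$ of $\cG_k$, the registers $z_C$ held in $C$ obey
\begin{equation}\label{eq:protocol}
z_C(t_{k-1}^+)=J_{k,C}(z_{k-1},f_C),\qquad \dot z_C\in\Phi_{k,C}(t,z_C,f_C).
\end{equation}
The reset $J_{k,C}$ is continuous. The map $\Phi_{k,C}$ is regular, jointly in its arguments, for $t\in[t_{k-1},t_k]$. Solutions are absolutely continuous within each epoch, and we require that none becomes unbounded within an epoch.
\end{Definition}

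A component is thus treated as one computer with complete access to the objectives of its members. It may use derivatives of any order, proximal maps or exact minimization. The reset may even read the entire previous state of the network. Sign-based flows with their usual set-valued interpretation, including that of \cite{source}, have the form \eqref{eq:protocol}. Any other dynamics with a continuous transition map over an epoch can be absorbed into $J_{k,C}$, even if its gains are unbounded. The protocols that we construct will use only gradients and communication between neighbors.

\begin{Problem}\label{prob}
A protocol is \emph{finite-time exact} if, for every $f\in\cS^N$, every $z_0$ and every solution, there is a $T<\infty$ such that $x_i(t)=x^*(f)$ for all $i$ and all $t\ge T$. It is \emph{fixed-time exact} if one $T$ works in all cases. Determine the schedules that admit such protocols, and the best convergence rate when none exists.
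\end{Problem}

\begin{Example}\label{ex}
\textbf{One agent offline}: Let $N\ge3$. In each epoch one agent is offline, in rotation, and all the others form a complete graph. This schedule is $2$-connected, and quadratic objectives can be minimized exactly by forwarding their coefficients. We will see that it admits no finite-time exact protocol.
\end{Example}

\subsection{Preliminaries}

Let $\Gamma=\{\pm1\}^H$, with coordinates indexed by $0,\dots,H-1$. For a set $S$ of indices and $g\in\Gamma$, put $g^S=\prod_{\ell\in S}g_\ell$. The following form of the Borsuk--Ulam theorem is known. We recall its short proof.

\begin{Lemma}[\cite{fadell,ramos}]\label{lem:BU}
Let $\Gamma$ act on $X=\prod_{\ell=0}^{H-1}\mathbb S^{n_\ell}$ by negating the factors. Consider finitely many continuous functions $e_a:X\to\R$ and nonempty sets $S_a$ such that $e_a(g\zeta)=g^{S_a}e_a(\zeta)$ for all $g$ and $\zeta$. If, for each $\ell$, exactly $n_\ell$ indices $a$ have $\max S_a=\ell$, then the $e_a$ have a common zero.
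\end{Lemma}

\begin{proof}
The mod $2$ cohomology ring of $X/\Gamma$ is $\mathbb F_2[\chi_0,\dots,\chi_{H-1}]$ modulo the relations $\chi_\ell^{n_\ell+1}=0$. The $e_a$ define a section of a sum of line bundles whose top Stiefel--Whitney class is $\prod_a\sum_{\ell\in S_a}\chi_\ell$. In the lexicographic order with $\chi_{H-1}>\dots>\chi_0$, the leading monomial of this product is $\prod_\ell\chi_\ell^{n_\ell}$. The class is therefore nonzero, and every section vanishes somewhere.
\end{proof}

We also need the approximate selection and convergence theorems for differential inclusions.

\begin{Lemma}[{\cite[Chapter 1]{aubin}}]\label{lem:AC}
Let $P$ be a compact metric space, and let $\Phi$ be a regular map from $[t',t'']\times\R^p\times P$ to $\R^p$.
\begin{enumerate}
\item[(i)] For each $n\ge1$ there is a locally Lipschitz function whose graph lies within distance $1/n$ of the graph of $\Phi$.
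\item[(ii)] Suppose that $\theta^n\to\theta$ in $P$ and that absolutely continuous curves $z^n$ converge uniformly to $z$. If $(t,z^n(t),\theta^n,\dot z^n(t))$ lies within $1/n$ of the graph of $\Phi$ for almost every $t$, then $z$ solves $\dot z\in\Phi(t,z,\theta)$.
\end{enumerate}
\end{Lemma}

\section{Main results}

We first construct objectives whose minimizer is found by following pointers down a binary tree, with the levels of the tree assigned to the agents in rotation. We then show that a step which misses one agent advances only $O(N\log(Nm))$ levels, whatever it writes into $m$ real registers. This bound is transferred to differential inclusions. Finally, we give matching protocols and assemble the characterization.

\subsection{Hiding the minimizer in a tree}

A \emph{node} of depth $|v|=\ell$ is a word $v\in\{\pm1\}^\ell$, and $v|j$ is its ancestor of depth $j$. Choose positive radii with $\rho_{\ell+1}\le\lambda\rho_\ell$ for some $\lambda\le1/8$, and put
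\[
a_v=\sum_{j=1}^{|v|}v_j\rho_j,\qquad I_v=(a_v-\rho_{|v|},\,a_v+\rho_{|v|}).
\]
Each node carries a \emph{pointer} $\theta_v\in[-1,1]$. Agent $i$ \emph{owns} the depths $\ell\equiv i\pmod N$ and all pointers at those depths. Let $\Theta$ be the space of pointer assignments with the product topology, which is compact and metrizable. Let $\Theta_H\subset\Theta$ consist of the assignments that vanish at all depths $\ell\ge H$.

Fix a smooth $\psi:\R\to[0,1]$ that is supported in $(-1,1)$, equals $1$ on $[-1/4,1/4]$, and has $|\psi'|\le2$. Define
\begin{equation}\label{eq:h}
h_i^\theta(s)=\sum_{|v|\equiv i\ (\mathrm{mod}\ N)}\theta_v\,\rho_{|v|+1}\,\psi\Big(\frac{s-a_v}{\rho_{|v|}}\Big),\qquad h^\theta=\sum_{i=1}^Nh_i^\theta .
\end{equation}

\begin{Lemma}[\textbf{Pointers locate the fixed point}]\label{lem:tree}
The intervals $I_v$ of a given depth are disjoint, and $|a_w-a_v|\le\rho_{|v|}/4$ for every descendant $w$ of $v$. The functions $h_i^\theta$ and $h^\theta$ are $2\lambda$-Lipschitz. The unique fixed point $a(\theta)$ of $h^\theta$ is continuous in $\theta$ and satisfies $|a(\theta)|\le\rho_0/7$. If $\theta\in\Theta_H$, $|w|=H$ and $\theta_{w|\ell}=w_{\ell+1}$ for all $\ell<H$, then $a(\theta)=a_w$.
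\end{Lemma}

\begin{proof}
The intervals of the two children of $v$ are disjoint and lie within $2\rho_{|v|+1}\le\rho_{|v|}/4$ of $a_v$. This gives the first statement by induction. It also shows that the summand of $v$ in \eqref{eq:h} is constant on the supports of the summands of its descendants. At any point, therefore, at most one summand has a nonzero derivative, and that derivative is at most $2\lambda$ in absolute value.

The series converges uniformly in $(\theta,s)$ and is bounded by $\sum_{\ell\ge1}\rho_\ell\le\rho_0/7$. Since $2\lambda<1$, the contraction principle gives the claims about $a(\theta)$. In the last statement, only the ancestors of $w$ contribute at $s=a_w$, so $h^\theta(a_w)=\sum_{\ell<H}w_{\ell+1}\rho_{\ell+1}=a_w$.
\end{proof}

For register counts $m_1\le m_2\le\cdots$, define
\begin{equation}\label{eq:D}
b_k=\lceil2N\log_2(60Nm_k)\rceil,\qquad D_k=b_1+\dots+b_k,\qquad D_0=0.
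\end{equation}
The next lemma is the core of the paper.

\begin{Lemma}[\textbf{Continuous round elimination}]\label{lem:key}
Let $K\ge1$ and $H=D_{K+1}+1$. Let $z_0$ be constant, and let $z_k:\Theta_H\to\R^{m_k}$ be continuous for $1\le k\le K$. Suppose that for each $k$ and each coordinate $j$ there is an agent $i(k,j)$ with the following property:
\begin{quote}
if $\theta$ and $\theta'$ differ only in pointers owned by $i(k,j)$, and $z_{k-1}(\theta)=z_{k-1}(\theta')$, then $z_{k,j}(\theta)=z_{k,j}(\theta')$.
\end{quote}
Then there is a $\theta\in\Theta_H$ such that
\[
|z_{k,j}(\theta)-a(\theta)|\ge\tfrac14\rho_{D_{k+1}}\qquad\text{for all }1\le k\le K,\ 1\le j\le m_k.
\]
\end{Lemma}

The proof is in Appendix~\ref{app:key}. Its idea is as follows. A single register can encode all the pointers when they equal $\pm1$, so fractional pointers are essential. We let a few pointers at each depth be fractional. Lemma~\ref{lem:BU} chooses them so that $z_k$ is unchanged when all pointers at any set of depths $\ell\ge D_k$ are negated. A counting argument shows that some path down the tree avoids the fractional pointers, as well as the locations stored in the registers.

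\subsection{Networks that are never connected}

The bound of Lemma~\ref{lem:key} involves no modulus of continuity. It therefore passes to limits of smooth approximations of a discontinuous protocol.

\begin{Lemma}[\textbf{Transfer to protocols}]\label{lem:transfer}
Suppose that no $\cG_k$ is connected. Fix a protocol, an initial state $z_0$ and a continuous injection $\varphi:\R\to\R$. Either let $K$ be finite and $P=\Theta_{D_{K+1}+1}$, or let $K=\infty$ and $P=\Theta$. Let $\theta\mapsto f^\theta\in\cS^N$ be continuous on $P$, with $f_i^\theta$ depending only on the pointers of agent $i$. Then there are a $\theta\in P$ and a solution for $f^\theta$ such that
\begin{equation}\label{eq:transfer}
|\varphi(z_{k,j})-a(\theta)|\ge\tfrac14\rho_{D_{k+1}}\qquad\text{for all integers }1\le k\le K,\ 1\le j\le m_k.
\end{equation}
Moreover, if the solution from $z_0$ is unique for every $f\in\cS^N$, then each $z_k$ is continuous in $f$.
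\end{Lemma}

The proof is in Appendix~\ref{app:transfer}.

\begin{Theorem}[\textbf{No exact convergence without a connected graph}]\label{thm:lower}
Suppose that no $\cG_k$ is connected. Fix any protocol and any initial state, and let $\lambda_*=\frac{L-\mu}{4N(L+\mu)}$.
\begin{enumerate}
\item[(a)] For every $R>0$ and every integer $K\ge1$, there are an $f\in\cS^N$ with $\|x^*(f)\|\le R$ and a solution such that
\[
\|x_i(t_k)-x^*(f)\|\ge R\,\lambda_*^{D_{k+1}}\qquad\text{for all $i$ and all }1\le k\le K.
\]
\item[(b)] For a dense set of $f\in\cS^N$, there is a solution with $x_i(t_k)\ne x^*(f)$ for all $i$ and all $k\ge1$.
\item[(c)] If solutions are unique, then the set of such $f$ is a dense $G_\delta$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Take $f^0\in\cS^N$ with $(\mu+\delta)I\preceq\nabla^2f_i^0\preceq(L-\delta)I$ for some $\delta>0$. Such tuples are dense, as one sees by taking convex combinations with $\nu\|x\|^2/2$, where $\nu=(\mu+L)/2$. Write $x=(s,x')\in\R\times\R^{d-1}$, and put
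\[
\varphi(s)=\frac{d}{ds}\min_{x'}\sum_if_i^0(s,x').
\]
By the implicit function theorem, $\varphi$ is smooth. Its derivative is a Schur complement of the team Hessian, so $N\mu\le\varphi'\le NL$. Define
\[
f_i^\theta(s,x')=f_i^0(s,x')-\int_0^sh_i^\theta(\varphi(\sigma))\,d\sigma.
\]
Only the first diagonal entry of the Hessian changes, and it changes by $-(h_i^\theta)'(\varphi(s))\varphi'(s)$. After minimization over $x'$, the team objective has derivative $\varphi(s)-h^\theta(\varphi(s))$. Hence the first coordinate $s^*$ of its minimizer satisfies
\begin{equation}\label{eq:sstar}
\varphi(s^*)=a(\theta).
\end{equation}

(a) Take $f_i^0=\nu\|x\|^2/2$, so that $\varphi(s)=N\nu s$, and take $\rho_\ell=4N\nu R\lambda_*^\ell$. On $\Theta_{D_{K+1}+1}$ the sums in \eqref{eq:h} are finite, and the Hessians change by at most $2\lambda_*N\nu=(L-\mu)/4$. Thus $\theta\mapsto f^\theta$ is a continuous map into $\cS^N$. The minimizer is $(a(\theta)/(N\nu),0)$, which has norm at most $4R/7$. Apply \eqref{eq:transfer} to the first coordinate of each $x_i$, and divide by $N\nu$.

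(b) Fix $\epsilon>0$ and an integer $r\ge1$. Set $\rho_0=1$. Recursively choose $\rho_{\ell+1}\le\rho_\ell/8$ so small that the summands of depth $\ell$ in \eqref{eq:h} have all derivatives of orders $0,\dots,r+\ell$ bounded by $\epsilon2^{-\ell}$. Summands of equal depth have disjoint supports. The series and each of its derivatives therefore converge uniformly in $(\theta,s)$, and the derivatives of $h_i^\theta$ up to order $r$ are bounded by $2\epsilon$.

If $2\epsilon NL\le\delta$, then $\theta\mapsto f^\theta$ is a continuous map from $\Theta$ to $\cS^N$. Lemma~\ref{lem:transfer} with $K=\infty$, together with \eqref{eq:sstar}, gives an $f^\theta$ with the required property. As $\epsilon\to0$ and $r\to\infty$, we have $f^\theta\to f^0$ uniformly in $\theta$. This proves density.

(c) By the last statement of Lemma~\ref{lem:transfer}, each set $\{f:x_i(t_k)\ne x^*(f)\}$ is open. Their intersection is dense by (b).
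\end{proof}

\begin{Remark}
Part (a) does not rely on the use of bump functions. Convolve each $f_i^\theta$ with a narrow Gaussian. This preserves the Hessian bounds and the hypotheses of Lemma~\ref{lem:transfer}, and it moves the minimizers by an arbitrarily small amount, uniformly in $\theta$. Hence (a) also holds for real-analytic objectives, with the lower bound halved.
\end{Remark}

\subsection{Matching protocols}

The first protocol follows the architecture of \cite{source}. It combines fixed-time consensus \cite{zuo}, sign-based average tracking \cite{chen} and the normalized gradient flow \cite{cortes}. The agents first agree on a common speed, after which the drift of their gradients is bounded automatically.

\begin{Lemma}[\textbf{One connected epoch suffices}]\label{lem:positive}
If $\cG_k$ is connected, then there is a protocol with $2d+1$ registers per agent for which $x_i(t)=x^*(f)$ for all $i$ and all $t\ge t_k$. This holds for every $f\in\cS^N$, every $z_0$ and every solution. The protocol uses only gradients and communication between neighbors.
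\end{Lemma}

The proof is in Appendix~\ref{app:positive}. The second protocol is a continuous grid search.

\begin{Lemma}[\textbf{Exponential convergence under joint connectivity}]\label{lem:grid}
Let the schedule be $B$-connected, let $B'=(N-1)B+2$, and let $R>0$ and $0<\epsilon<\mu/(2L)$. There is a protocol with at most $2N^2d(3/\epsilon)^d$ registers such that, whenever $\|x^*(f)\|\le R$,
\[
\|x_i(t_k)-x^*(f)\|\le R\,(2\epsilon L/\mu)^{\lfloor k/B'\rfloor}\qquad\text{for all $i$ and all }k\ge1.
\]
\end{Lemma}

\begin{proof}
We use only resets. Let $Y$ be an $\epsilon$-net of the unit ball with $|Y|\le(3/\epsilon)^d$. Divide time into phases of $B'$ epochs. At the start of a phase, all agents have the same estimate $c$, and $\|c-x^*\|\le r$ for a predetermined $r$. The first phase uses $c=0$ and $r=R$.

In the first epoch of a phase, agent $i$ records the table $(\nabla f_i(c+ry))_{y\in Y}$. In the next $(N-1)B$ epochs, agents copy missing tables from their neighbors. Each table reaches a new agent in every $B$ epochs until all agents have it. In the last epoch, every agent computes
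\[
\pi_y=\big[2NL\epsilon r-\|\nabla F(c+ry)\|\big]_+,\qquad c^+=c+r\,\frac{\sum_y\pi_yy}{\max\{\sum_y\pi_y,\ NL\epsilon r\}}.
\]
These updates are continuous. The grid point nearest to $x^*$ has $\pi_y\ge NL\epsilon r$, so $c^+$ is a convex combination of grid points of positive weight. Since $F$ is $N\mu$-strongly convex, each such point lies within $2\epsilon rL/\mu$ of $x^*$, and so does $c^+$.
\end{proof}

Let $E(m,k)$ be the optimal worst-case error at time $t_k$ from $z_0=0$. That is, we take the supremum of $\|x_i(t_k)-x^*(f)\|$ over agents, solutions and $f\in\cS^N$ with $\|x^*(f)\|\le R$, and then the infimum over protocols with $m$ registers. We can now answer Problem~\ref{prob}.

\begin{Theorem}[\textbf{Characterization of fixed-time distributed optimization}]\label{thm:main}
Under Assumptions~\ref{ass:f} and~\ref{ass:g}, the following are equivalent:
\begin{enumerate}
\item[(i)] some graph $\cG_k$ is connected;
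\item[(ii)] there is a fixed-time exact protocol;
\item[(iii)] there is a finite-time exact protocol.
\end{enumerate}
If these conditions fail and the schedule is $B$-connected, then
\[
R\,m^{-c_1k}\le E(m,k)\le R\,m^{-c_2k}\qquad\text{for all }m,k\ge c_3,
\]
where $c_1,c_2,c_3>0$ depend only on $N$, $d$, $B$ and $L/\mu$.
\end{Theorem}

\begin{proof}
Lemma~\ref{lem:positive} shows that (i) implies (ii), and (ii) clearly implies (iii). If (i) fails, then Theorem~\ref{thm:lower}(b) rules out (iii), because $t_k\to\infty$. The lower bound on $E(m,k)$ is Theorem~\ref{thm:lower}(a) with $D_{k+1}=(k+1)\lceil2N\log_2(60Nm)\rceil$. For the upper bound, use Lemma~\ref{lem:grid} with $\epsilon=3(2N^2d/m)^{1/d}$. For large $m$ we have $2\epsilon L/\mu\le m^{-1/(2d)}$, and for $k\ge B'$ we have $\lfloor k/B'\rfloor\ge k/(2B')$.
\end{proof}

\begin{Remark}
Neither the regularity in Definition~\ref{def:protocol} nor the condition $t_k\to\infty$ can simply be dropped. An arbitrary discontinuous reset could encode all of $f_i$ in one real number. If infinitely many epochs were allowed before a deadline, then Lemma~\ref{lem:grid} would give convergence at that deadline.
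\end{Remark}

\section{Discretization of Fixed-time Flows}

When the graph is connected, Lemma~\ref{lem:positive} gives a settling time that is uniform over all objectives in $\cS^N$ and all initial states. One would like a discretization that reaches accuracy $\epsilon$ in a number of steps with the same uniformity. Between two sampling instants, however, the agents are isolated. Theorem~\ref{thm:lower} therefore applies even on a complete network.

A \emph{sampled scheme} has a state $z_k\in\R^m$, which includes the estimates $x_i(k)$. At step $k$, agent $i$ replaces its registers by a point of
\begin{equation}\label{eq:sampled}
\Psi_{k,i}(z_{k-1},f_i),
\end{equation}
where $\Psi_{k,i}$ is regular. This includes Euler and multistep methods, and Runge--Kutta methods with one step for each exchange of messages. It also includes implicit, proximal and Newton steps that the agents solve locally. Signs that must be chosen consistently at the two ends of an edge can be selected by one agent in an extra step.

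\begin{Theorem}[\textbf{No uniformly consistent discretization}]\label{thm:disc}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose that a sampled scheme started at $z_0=0$ guarantees $\|x_1(k)-x^*(f)\|\le\epsilon$ at some step $k\ge1$, for all its trajectories and all $f\in\cS^N$ with $\|x^*(f)\|\le R$. Then
\[
k\ge\frac{\log(R/\epsilon)}{\lceil2N\log_2(60N(N+1)m)\rceil\,\log(1/\lambda_*)}-1.
\]
\item[(b)] Suppose that an algorithm chooses at each step, by an arbitrary rule, one of countably many single-valued continuous updates of the form \eqref{eq:sampled}, each with finitely many registers. Fix its initial state. Then, for all $f$ in a dense $G_\delta$ subset of $\cS^N$, no estimate $x_i(k)$ with $k\ge1$ equals $x^*(f)$.
\end{enumerate}
\end{Theorem}

\begin{proof}
(a) Take edgeless graphs and $t_k=k$. At the start of epoch $k$, agent $i$ stores a frozen copy of the scheme's state $z_{k-1}$ and sets its own registers to zero. During the epoch, these registers move with velocity in $\Psi_{k,i}(z_{k-1},f_i)$. This set is compact and convex, so it is exactly the set of reachable endpoints. We obtain a protocol with $(N+1)m$ registers that reproduces the trajectories of the scheme. Theorem~\ref{thm:lower}(a) gives $\epsilon\ge R\lambda_*^{D_{k+1}}$, which is the claim.

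(b) Each finite sequence of choices defines a protocol with unique solutions: use the chosen updates as resets, pad with unused registers, and keep the state constant afterwards. There are countably many such sequences. Intersect the corresponding sets from Theorem~\ref{thm:lower}(c), and apply Baire's theorem.
\end{proof}

Letting $R\to\infty$ in (a) shows that a guarantee of the kind stated in \cite[Theorem 2]{source} cannot hold with a step size and an iteration count that are uniform over $\cS^N$. No change of flow or integrator within \eqref{eq:sampled} can repair this. Part (b) shows that backtracking, quantization and other discrete decisions do not yield exact termination either.

\begin{Remark}
Theorem~\ref{thm:lower} also applies to a single processor that follows a flow on one mini-batch of the terms in \eqref{eq:prob} at a time. Let $\cG_k$ be a clique on the $k$th batch with all other vertices isolated, and let a member of the batch hold the processor's state. For a given sequence of batches, finite-time exactness is then impossible unless some batch is the entire sum.
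\end{Remark}

\section{Conclusions}

For finite-dimensional protocols, exact distributed optimization in finite time is possible precisely when all agents are connected at the same time during some interval. Otherwise, the best worst-case convergence is exponential in the number of switches, and additional memory improves the exponent only logarithmically. Sampling imposes the same limit on every network. Our upper and lower exponents agree in their dependence on $m$ and $k$, but not in their dependence on $N$, $d$, $B$ and $L/\mu$. Closing that gap and characterizing directed schedules remain open.

\appendix

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

Put $q=2^{-1/(2N)}$ and $\beta=2q$. From $N\ge2$ and \eqref{eq:D}, we have
\begin{equation}\label{eq:consts}
q\ge\tfrac45,\qquad 1-q\ge\tfrac1{4N},\qquad \beta q=2^{1-1/N}\ge1,\qquad m_kq^{b_k}\le\tfrac1{60N}.
\end{equation}
The group $\Gamma=\{\pm1\}^H$ acts on $\Theta_H$ by $(g\theta)_v=g_{|v|}\theta_v$ for $|v|<H$. Let $\Gamma_\ell$ be the subgroup on which $g_j=1$ for all $j<\ell$. Assign distinct positive numbers $\xi_v$ to the nodes.

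\medskip\noindent\textbf{Step 1: Counting the equations.}
We will impose one equation for each tuple $(k,j,S,p)$ such that
\begin{itemize}
\item $1\le k\le K$, $1\le j\le m_k$, and $p$ is an integer with $0\le p<\lfloor3\beta^{D_{k-1}}\rfloor$;
\item $S\subset\{D_{k-1},\dots,H-1\}$ is nonempty, contains no depth owned by $i(k,j)$, and has $\max S\ge D_k$.
\end{itemize}
Call these tuples \emph{admissible}, and let $n_\ell$ be the number of them with $\max S=\ell$.

Fix $k$ with $D_k\le\ell$, and put $r=\ell-D_{k-1}$. Each agent owns at least $\lfloor r/N\rfloor$ of the depths $D_{k-1},\dots,\ell-1$. For each $j$, there are thus at most $2^{r-\lfloor r/N\rfloor}\le2(\beta q)^r$ choices of $S$. This value of $k$ contributes at most
\[
m_k\cdot3\beta^{D_{k-1}}\cdot2(\beta q)^r=6\beta^\ell\,m_kq^{b_k}\,q^{\ell-D_k}\le\frac{\beta^\ell}{10N}\,q^{\ell-D_k}
\]
to $n_\ell$. Since $q^{b_k}\le1/2$ for all $k$, summation gives
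\begin{equation}\label{eq:n}
n_\ell\le\beta^\ell/(5N).
\end{equation}

\medskip\noindent\textbf{Step 2: A family with few fractional pointers.}
Let $X=\prod_{\ell<H}\mathbb S^{n_\ell}$. For $\zeta\in X$, regard $\zeta_\ell$ as the coefficient vector of a nonzero polynomial $Q_\ell$ of degree at most $n_\ell$. At most $n_\ell$ of the $2^\ell>n_\ell$ numbers $|Q_\ell(\xi_v)|$, $|v|=\ell$, vanish. The $(n_\ell+1)$th smallest of them is therefore a positive continuous function on $\mathbb S^{n_\ell}$. Let $\eta_\ell>0$ be its minimum. For $|v|=\ell$, define
\[
T_v=2Q_\ell(\xi_v)/\eta_\ell,\qquad\theta_v(\zeta)=\max\{-1,\min\{1,T_v\}\},\qquad\gamma_v(\zeta)=\clip(|T_v|-1).
\]
These functions are continuous, with $\theta(g\zeta)=g\theta(\zeta)$ and $\gamma_v(g\zeta)=\gamma_v(\zeta)$. If $\gamma_v>0$, then $\theta_v=\pm1$. At every $\zeta$, all but at most $n_\ell$ nodes of depth $\ell$ have $\gamma_v=1$.

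For a node $u$ with $|u|\le H$, let $X_u$ be the open, invariant set on which $\gamma_v>0$ for every proper ancestor $v$ of $u$. On $X_u$ we can negate whole levels so that the pointers lead to $u$. Namely, put $\theta^u(\zeta)=\sigma\theta(\zeta)$, where
\[
\sigma_\ell=u_{\ell+1}\,\theta_{u|\ell}(\zeta)\quad(\ell<|u|),\qquad\sigma_\ell=1\quad(\ell\ge|u|).
\]
The element $\sigma\in\Gamma$ is locally constant on $X_u$, so $\theta^u$ is continuous there. Moreover, $\theta^u(g\zeta)=g'\theta^u(\zeta)$, where $g'\in\Gamma_{|u|}$ agrees with $g$ at all depths $\ell\ge|u|$.

For $S\subset\{|u|,\dots,H-1\}$ and $\zeta\in X_u$, define the Fourier coefficient
\[
\hat z_{k,j}(u,S;\zeta)=\frac1{|\Gamma_{|u|}|}\sum_{g\in\Gamma_{|u|}}g^S\,z_{k,j}\big(g\,\theta^u(\zeta)\big).
\]
It is bounded and continuous on $X_u$, and it satisfies
\begin{equation}\label{eq:equiv}
\hat z_{k,j}(u,S;g\zeta)=g^S\,\hat z_{k,j}(u,S;\zeta)\qquad(g\in\Gamma).
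\end{equation}

\medskip\noindent\textbf{Step 3: A continuous choice of surviving nodes.}
We construct continuous, $\Gamma$-invariant weights $\omega_v:X\to[0,1]$, for $|v|\le H$, with the following properties at every $\zeta$.
\begin{itemize}
\item[(W1)] The weights of depth $\ell$ sum to $\beta^\ell$, and at most $2\beta^\ell$ of them lie in $(0,1)$. In particular, at most $\lfloor3\beta^\ell\rfloor$ are positive.
\item[(W2)] If a child of $v$ has positive weight, then $\omega_v>0$ and $\gamma_v>0$. In particular, each $\omega_u$ vanishes outside $X_u$.
\item[(W3)] If $|v|=D_{k+1}$ with $1\le k\le K$, and a child of $v$ has positive weight, then
\[
|\hat z_{k,j}(v|D_k,\emptyset;\zeta)-a_v|>\rho_{|v|}/2\qquad\text{for all }j.
\]
\end{itemize}
Give the root weight $1$, and suppose that the weights have been constructed through depth $\ell<H$. The next level is obtained in three operations.

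\emph{Pruning.} For $|v|=\ell$, put $\omega'_v=\omega_v\gamma_v$. If $\ell=D_{k+1}$ for some $1\le k\le K$, multiply this further by
\[
\prod_{j=1}^{m_k}\clip\Big(\frac{2\,|\hat z_{k,j}(u,\emptyset;\zeta)-a_v|}{\rho_\ell}-1\Big),\qquad u=v|D_k,
\]
and set $\omega'_v=0$ outside $X_u$. The result is invariant by \eqref{eq:equiv}. It is continuous because $0\le\omega'_v\le\omega_v$ and $\omega_v$ vanishes outside $X_u$.

The factors $\gamma_v$ change at most $n_\ell$ weights. The factor belonging to $(u,j)$ differs from $1$ only if $\hat z_{k,j}(u,\emptyset;\zeta)\in I_v$, which happens for at most one $v$. Only nodes $u$ of positive weight matter. By \eqref{eq:consts}, these factors change at most
\[
3m_k\beta^{D_k}\le3\beta^\ell m_{k+1}q^{b_{k+1}}\le\beta^\ell/(20N)
\]
weights. Together with \eqref{eq:n}, this shows that at most $\beta^\ell/(4N)\le(1-q)\beta^\ell$ weights change. Hence $\sum_v\omega'_v\ge q\beta^\ell$.

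\emph{Splitting.} Give the two children of $v$ the provisional weights $\min\{2\omega'_v,1\}$ and $[2\omega'_v-1]_+$, and denote these by $\omega''$. Their sum is $2\omega'_v$. At most one of them lies in $(0,1)$, and neither does if $\omega'_v\in\{0,1\}$. The total provisional weight is at least $2q\beta^\ell=\beta^{\ell+1}$.

\emph{Truncation.} Order the nodes of depth $\ell+1$ lexicographically, and set
\[
\omega_w=\min\Big\{\omega''_w,\ \Big[\beta^{\ell+1}-\sum_{w'<w}\omega''_{w'}\Big]_+\Big\}.
\]
These weights are continuous and invariant, and they sum to $\beta^{\ell+1}$. Truncation creates at most one new weight in $(0,1)$. The number of such weights is therefore at most
\[
2\beta^\ell+(1-q)\beta^\ell+1\le(4-q)\beta^\ell\le4q\beta^\ell=2\beta^{\ell+1}.
\]
This proves (W1). A child of $v$ has positive weight only if $\omega'_v>0$, which gives (W2) and (W3).

\medskip\noindent\textbf{Step 4: Solving the equations.}
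For each admissible tuple, define
\[
e_{k,j,S,p}(\zeta)=\sum_{|u|=D_{k-1}}\xi_u^p\,\omega_u(\zeta)\,\hat z_{k,j}(u,S;\zeta),
\]
where the term of $u$ is zero outside $X_u$. This function is continuous by (W2) and the boundedness of $\hat z_{k,j}$. By \eqref{eq:equiv}, it is multiplied by $g^S$ under the action of $g$. Lemma~\ref{lem:BU} provides a common zero $\zeta$, which we now fix.

For fixed $(k,j,S)$, the equations indexed by $p$ form a Vandermonde system in the unknowns $\omega_u\hat z_{k,j}(u,S;\zeta)$ with $\omega_u>0$. By (W1), there are at least as many equations as unknowns. Consequently, for every admissible $(k,j,S)$,
\begin{equation}\label{eq:vanish}
\hat z_{k,j}(u,S;\zeta)=0\qquad\text{whenever }|u|=D_{k-1}\text{ and }\omega_u(\zeta)>0.
\end{equation}

\medskip\noindent\textbf{Step 5: Following a surviving path.}
By (W1), some node $w$ of depth $H$ has positive weight. By (W2), so do all its ancestors. Put $\theta=\theta^w(\zeta)$. Lemma~\ref{lem:tree} gives $a(\theta)=a_w$. Let $u_k=w|D_k$, and consider the nested orbits
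\[
O_k=\Gamma_{D_k}\theta=\Gamma_{D_k}\theta^{u_k}(\zeta).
\]
We claim that $z_k$ is constant on $O_k$ for $0\le k\le K$. This holds for $k=0$.

Suppose that $z_{k-1}$ is constant on $O_{k-1}$. Fix $j$, and consider the function
\[
G(g)=z_{k,j}\big(g\,\theta^{u_{k-1}}(\zeta)\big),\qquad g\in\Gamma_{D_{k-1}}.
\]
By the hypothesis of the lemma, $G$ does not depend on the signs at depths owned by $i(k,j)$. Its Fourier coefficient therefore vanishes at every $S$ that contains such a depth. The remaining coefficients with $\max S\ge D_k$ vanish by \eqref{eq:vanish}. Hence $G$ depends only on the signs at depths $\ell<D_k$. It follows that $z_{k,j}$ is constant on $O_k$, which proves the claim.

Averaging over $O_k$ now gives $z_{k,j}(\theta)=\hat z_{k,j}(u_k,\emptyset;\zeta)$. Since $D_{k+1}<H$, property (W3) applies to $v=u_{k+1}$. Together with Lemma~\ref{lem:tree}, it yields
\[
|z_{k,j}(\theta)-a(\theta)|\ge|z_{k,j}(\theta)-a_v|-|a_v-a_w|\ge\tfrac14\rho_{D_{k+1}}.
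\]
This completes the proof. \qed

\section{Proof of Lemma~\ref{lem:transfer}}\label{app:transfer}

For a component $C$ of $\cG_k$, the map $\Phi_{k,C}(t,z_C,f_C^\theta)$ is regular as a function of $t$, $z_C$ and the pointers owned by members of $C$. Approximate it, in these variables only, as in Lemma~\ref{lem:AC}(i). Multiply the $n$th approximation by $\clip(n+1-\|z_C\|)$, and keep the resets unchanged. The resulting differential equations have unique global solutions that depend continuously on their data. They define continuous maps $z_k^n:P\to\R^{m_k}$.

Every component of $\cG_k$ omits some agent. Each coordinate of $z_k^n$ is therefore determined by $z_{k-1}^n$ and the pointers of all agents but one. Since $\varphi$ is injective, this remains true after $\varphi$ is applied to every coordinate. Apply Lemma~\ref{lem:key} with horizon $\min\{K,n\}$, restricting the maps to the corresponding set $\Theta_H\subset P$. We obtain $\theta^n\in P$ whose approximate trajectory $z^n(t)$ satisfies \eqref{eq:transfer}, with $\theta^n$ in place of $\theta$, for $k\le\min\{K,n\}$. Pass to a subsequence along which $\theta^n\to\theta$.

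We next extract a limiting solution one epoch at a time. Suppose that $z^n$ converges to a solution for $f^\theta$ through epoch $k-1$. The initial values for epoch $k$ then converge, because the resets are continuous. We claim that, for each component $C$, the curves $z_C^n$ are uniformly bounded on this epoch.

Otherwise, pass to a subsequence whose maximum norms tend to infinity. For each large integer $r$, stop the curves when their norm first reaches $r$. A regular map is bounded on compact sets, so the stopped curves are equi-Lipschitz. For $n>r$, the cutoff is inactive until the stopping time. By the Arzel\`a--Ascoli theorem and a diagonal argument, we may assume that the stopping times and the stopped curves converge for every $r$. By Lemma~\ref{lem:AC}(ii), the limits fit together into a solution of \eqref{eq:protocol} that becomes unbounded within the epoch. This contradicts Definition~\ref{def:protocol}.

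The curves are thus bounded and equi-Lipschitz, and Lemma~\ref{lem:AC}(ii) shows that a subsequence converges uniformly to a solution on epoch $k$. A diagonal argument over $k$ gives a solution for all times. The inequalities \eqref{eq:transfer} pass to the limit, because $\varphi$ and $a(\cdot)$ are continuous.

For the last statement, let $f^n\to f$. Apply the same compactness argument to the exact solutions for $f^n$, with the compact parameter space $\{f,f^1,f^2,\dots\}$. Every subsequence has a further subsequence that converges to a solution for $f$. By uniqueness, $z_k(f^n)\to z_k(f)$. \qed

\section{Proof of Lemma~\ref{lem:positive}}\label{app:positive}

Let $\tau=t_k-t_{k-1}$, and choose the gains
\[
c=\frac{6N^{9/2}}\tau,\qquad\alpha=\frac2\tau\Big(1+\frac{3L}\mu\Big),\qquad p_1=2N\alpha,\qquad p_2=NL(2\alpha+Np_1).
\]
Agent $i$ holds $(x_i,w_i,M_i)\in\R^d\times\R^d\times\R$. The registers are held constant outside epoch $k$. At the start of this epoch, the agent sets $w_i=0$ and
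\[
M_i=N\big(1+\|x_i(0)\|+\|\nabla f_i(x_i(0))\|/L\big).
\]
Let $M>0$ be the mean of these values.

During the first half of the epoch, only the $M_i$ move:
\[
\dot M_i=c\sum_{j\in\cN_i}\big(\sign^{1/2}(M_j-M_i)+\sign^2(M_j-M_i)\big).
\]
Their mean is preserved. Let $W^2=\sum_i(M_i-M)^2$. By connectivity, some edge has $|M_i-M_j|\ge W/N^{3/2}$. Hence $\dot W\le-cN^{-9/2}(W^{1/2}+W^2)$ while $W>0$. Since $\int_0^\infty(W^{1/2}+W^2)^{-1}dW\le3$, all $M_i$ equal $M$ after time $\tau/2$.

During the second half, the $M_i$ are frozen. With $y_i=\nabla f_i(x_i)+w_i$, the agents follow
\[
\dot x_i=M_i\Big(-\alpha\eta_i+p_1\sum_{j\in\cN_i}\sigma_{ij}\Big),\qquad\dot w_i=M_i\,p_2\sum_{j\in\cN_i}\sigma'_{ij},
\]
where
\[
\eta_i\in\Sgn(y_i),\qquad\sigma_{ij}=-\sigma_{ji}\in\Sgn(x_j-x_i),\qquad\sigma'_{ij}=-\sigma'_{ji}\in\Sgn(y_j-y_i).
\]
At the midpoint of the epoch, take the convex hull of the two right-hand sides. The resulting map is regular. Solutions are bounded, since $W$ does not increase in the first half and all velocities are bounded in the second.

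We use the following estimate twice. Suppose that $\dot\xi_i=\delta_i+p\sum_{j\in\cN_i}\sigma_{ij}$, where $\|\delta_i\|\le A$ and $\sigma_{ij}=-\sigma_{ji}\in\Sgn(\xi_j-\xi_i)$. Let $\bar\xi$ be the mean, and let $U^2=\sum_i\|\xi_i-\bar\xi\|^2$. By connectivity, almost everywhere,
\begin{equation}\label{eq:cons}
U\dot U\le\sqrt N\,AU-p\sum_{\text{edges }\{i,j\}}\|\xi_i-\xi_j\|\le\Big(\sqrt N\,A-\frac p{\sqrt N}\Big)U.
\end{equation}
For $\xi_i=x_i$, take $A=\alpha M$ and $p=p_1M$; initially $U\le M$. For $\xi_i=y_i$, take $A=LM(\alpha+Np_1)$ and $p=p_2M$; initially $U\le LM$. In both cases, \eqref{eq:cons} shows that $U$ vanishes within time $1/\alpha$ and stays zero. Since $\sum_iw_i=0$, from then on
\[
x_i=\bar x,\qquad y_i=\nabla F(\bar x)/N\qquad\text{for all }i.
\]

The mean $\bar x$ starts with norm at most $M$ and has speed at most $\alpha M$. At time $1/\alpha$ after the midpoint, we thus have $\|\bar x\|\le2M$ and $\|\nabla F(\bar x)\|\le3NLM$. Put $V=F(\bar x)-F(x^*)$. Strong convexity gives the PL inequality $\|\nabla F(\bar x)\|^2\ge2N\mu V$, so
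\[
\dot V=-\alpha M\|\nabla F(\bar x)\|\le-\alpha M\sqrt{2N\mu V}.
\]
The same PL inequality bounds the starting value of $\sqrt V$ by $3NLM/\sqrt{2N\mu}$. Hence $V$ reaches zero within a further time $3L/(\alpha\mu)$ and stays there. The total time used after the midpoint is at most $(1+3L/\mu)/\alpha=\tau/2$. \qed

\end{document}
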